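# Exact Bayesian Equilibria for a Class of Linear-Quadratic Robot Deception Games via the Parisi Equation, with an Application to Pursuit-Evasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that moves toward a private target reveals that target to those who watch it. We solve this tradeoff exactly for a class of $N$-player continuous-time linear-quadratic games with hidden actions and Bayesian beliefs. Each robot has finitely many possible targets and its own noisy actuation channel, with noise matched to its control cost. Any two robots have identical or opposite costs. We assume that the complete-information Riccati equation is solvable, together with a sign or rank condition that is automatic in two-player zero-sum games.

We obtain four results. First, we construct a pure Perfect Bayesian Nash Equilibrium (PBNE) from one partial differential equation per robot. It is a matrix form of the Parisi equation of spin glass theory, and its dimension is that of the target space, whatever the number of types. Second, this is the unique equilibrium in two-player zero-sum games, and it is a global optimum in teams. Third, its sampled version is an $O(K^{-1/2})$-Bayesian Nash equilibrium of the $K$-stage discretization. Fourth, consider an isotropic game with a nondegenerate interior critical time and small noise $\sigma$. The target is then revealed in a window of width $\sigma^{2/3}$ around that time, and the noise is worth an amount of order $\sigma^{4/3}$ to the deceiver.

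**Note to Practitioners.** Deceptive motion is often produced by adding a reward for ambiguity to a planner. In the games studied here no such reward is needed, because the task cost determines how much to hide and for how long. The offline work consists of a Riccati equation and a concave maximization whose objective is evaluated by solving a parabolic equation. For targets in the plane, that equation has two space variables. Online, each robot updates one two-dimensional statistic per informed robot. The results cover private targets. They do not cover private dynamics or general nonzero-sum costs.

## I. Introduction

A robot's motion both performs a task and informs its observers. An evader that flies straight to its harbor saves effort but tells the pursuer where to go. A robot that tows a load with a partner has the opposite concern, since it wants its destination to be understood early. In both cases the right motion depends on how it will be interpreted, and the right interpretation depends on how the motion was chosen.

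Huang and Zhu [1] formulated this interaction as a dynamic game with private types and a noisy public state. For Linear-Quadratic (LQ) games, they derived extended Riccati equations when beliefs evolve independently of actions. Under Bayesian beliefs, the forward filter and the backward optimization are coupled. For that case they proposed a receding-horizon scheme that freezes beliefs during planning. A robot that plans with frozen beliefs has no incentive to influence them, and the ambiguous trajectories in [1] come from an extra cost term. Two questions thus remain: what does a rational robot do when it accounts for the learning of others, and how long does its deception last?

We answer them for continuous-time LQ games with private targets, aligned or opposed costs, and matched actuation noise, under Assumptions 1 and 2 below. Dynamic programming would lead to nonlinear equations on a product of belief simplices. We show that it suffices to solve, separately for each robot,
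$$
\partial_t\Phi+\tfrac12\operatorname{tr}(a'a\,\nabla^2\Phi)+\tfrac12\nabla\Phi' D\,\nabla\Phi=0
$$
on the space that contains its targets. The matrices $a$ and $D$ are read off the complete-information feedback gains.

Theorem 1 expresses the equilibrium actions, beliefs and costs through $\Phi$. Beyond solvability of the Riccati equation, it needs no short horizon, and it holds at every positive noise level. Theorem 2 gives uniqueness in two-player zero-sum games and global optimality in teams, among history-dependent randomized strategies of linear growth. Proposition 1 transfers the equilibrium, approximately, to discrete time. Theorem 3 determines when the truth is revealed in isotropic games with small noise and a nondegenerate interior critical time. In a pursuit-evasion example, we also show that planning with frozen beliefs loses the entire value of the secret as the noise vanishes.

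### A. Related Works

Hexner [2] solved a noiseless LQ homing game in which the informed player conceals its target until a critical time. The completion of squares used below and the leading term in Theorem 3 go back to that setting. Cardaliaguet and Rainer [3] proved the existence of a value for stochastic differential games with asymmetric information. Ghimire et al. [4], [5] compute equilibria of one-sided zero-sum games with observed actions, on trees that branch with the number of types. They note in [4] that noise prevents the precise control of beliefs on which this structure relies. Milzman and Maity [6] study private capabilities in noiseless LQ games with restricted strategies, and leave a perfect Bayesian treatment open. Kim et al. [7] put a likelihood term for deception directly into the objective.

With noisy monitoring, Anderson and Smith [8] solve a competitive game with one informed player. Vasal and Anastasopoulos [9] study linear signaling equilibria with Gaussian types. Chen and Gündüz [10] design a scheme by which a leader conveys a Gaussian target through the plant, and they optimize its signaling power. Our team result concerns finite target sets and optimizes over all admissible strategies.

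The closest equilibrium constructions come from insider trading. Back [11] uses a bridge that looks like Brownian motion to the public. Bose and Ekren [12] couple a quasilinear equation to a terminal transport constraint, and Acciaio and Çetin [13] relate trading costs to Schrödinger bridges. When $D=0$, our equation is the heat equation and our construction is a bridge of this kind. Qiao and Zhang [14] characterize equilibria with trading costs by a forward-backward system in the full posterior, and solve it on short horizons.

The scalar equation is due to Parisi [15]. The associated diffusion and regularity theory are developed by Auffinger and Chen [16] and by Jagannath and Tobasco [17]. Our Lemma 2 adapts the martingale representations of El Alaoui, Montanari and Sellke [18] and Mourrat [19, Lemma 2.2] to vector types, indefinite $D$ and a prescribed prior. Convex duality in the belief goes back to De Meyer [20]. To our knowledge, the link between the Parisi equation and Bayesian equilibria is new.

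### B. Notations and Organization of the Paper

A prime denotes transpose, $|\cdot|$ the Euclidean norm, and $\preceq$ the semidefinite order. We write $\operatorname{Ent}(\mu)=-\sum_\theta\mu_\theta\log\mu_\theta$ and $\operatorname{Var}\theta=\mathbb E|\theta-\mathbb E\theta|^2$. Mutual information is denoted by $\mathsf I$. The symbol $\nabla$ acts on the variable $\xi$. The constant $c$ may change from line to line.

Section II defines the game, and Section III solves it. Section IV studies the persistence of deception and the pursuit-evasion example. Section V concludes.

## II. Dynamic Game with Private Targets

Robot $i\in\{1,\dots,N\}$ has a private type $\theta_i$ in a finite set $\Theta_i\subset\mathbb R^{d_i}$ that affinely spans $\mathbb R^{d_i}$. A robot without private information has $d_i=0$. The types are independent, with commonly known priors $\mu_i$ of full support. On $[0,T]$, the state evolves from a known $x_0$ according to
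$$
dY_i=u_i\,dt+\sigma_i\,dW_i,\qquad dx=Ax\,dt+\sum_i B_i\,dY_i. \tag{1}
$$
Here $Y_i(0)=0$, $\sigma_i>0$, and the $W_i$ are independent standard Brownian motions.

### A. Information and Strategies

All robots observe $Y=(Y_1,\dots,Y_N)$, and $\mathcal F_t$ denotes its filtration. If $[B_1,\dots,B_N]$ has full column rank, this is the same as observing $x$. The actions $u_i$ are hidden.

Robot $i$ may use an independent private random seed $\omega_i$. A *strategy* is a jointly measurable nonanticipative function $u_i(t,\theta_i,\omega_i,Y)$ such that $|u_i|\le c(1+\sup_{s\le t}|Y_s|)$ for some $c$. Every strategy profile gives a weak solution of (1) that is unique in law and has finite moments. Its law is given by Girsanov's formula [21, Secs. 3.5 and 5.3].

### B. Cost Function and Equilibrium Concept

Let $z=(x,\theta_1,\dots,\theta_N)$. Let $Q$ and $Q_T$ be symmetric matrices, and fix signs $\varepsilon_i\in\{-1,1\}$. Robot $i$ minimizes $\varepsilon_iJ$, where
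$$
J=\tfrac12\,\mathbb E\Big[\int_0^T\Big(z'Qz+\sum_j\varepsilon_j|u_j|^2\Big)dt+z_T'Q_Tz_T\Big]. \tag{2}
$$
Robots with equal signs are teammates, and robots with different signs are opponents. Rescaling $u_i$ covers a control cost $u_i'R_iu_i$ when the noise covariance is $\sigma_i^2R_i^{-1}$. This matching condition is familiar from path-integral control [22].

**Definition 1 (Perfect Bayesian Nash Equilibrium).** Consider a profile $u^*$ and nonanticipative beliefs $p_j(t,Y)$ on $\Theta_j$, defined at every continuous history. They form a PBNE if the following hold for each robot $i$.

1. *Sequential rationality:* At every time, history and own type, $u_i^*$ minimizes robot $i$'s expected remaining cost when the others use $u_{-i}^*$ and their types have law $\bigotimes_{j\ne i}p_j$.
2. *Belief consistency:* Under $(u_i,u_{-i}^*)$, for every strategy $u_i$, the conditional law of $\theta_{-i}$ given $(\theta_i,\omega_i,\mathcal F_t)$ is $\bigotimes_{j\ne i}p_j(t,Y)$.

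### C. Complete-Information Benchmark

Let $\bar A$ and $\bar B_j$ be $A$ and $B_j$ padded with zeros in the type coordinates.

**Assumption 1.** The Riccati equation
$$
\dot S+\bar A'S+S\bar A+Q-S\Big(\sum_j\varepsilon_j\bar B_j\bar B_j'\Big)S=0,\qquad S(T)=Q_T,
$$
has a solution on $[0,T]$.

The complete-information feedback is
$$
u_j^{\rm c}=-\varepsilon_j\bar B_j'Sz=:F_jx+\sum_k\Gamma_{jk}\theta_k .
$$
The gains $F_j$ and $\Gamma_{jk}$ are smooth in $t$ and do not depend on the noise levels. Itô's formula for $\frac12z'Sz$ gives, for every profile,
$$
J=J^{\rm c}+\tfrac12\,\mathbb E\int_0^T\sum_j\varepsilon_j|u_j-u_j^{\rm c}|^2dt, \tag{3}
$$
where $J^{\rm c}=\frac12\mathbb E\,z_0'S(0)z_0+\frac12\sum_j\sigma_j^2\int_0^T\operatorname{tr}(\bar B_j'S\bar B_j)\,dt$ is the complete-information cost. The same identity holds from any starting time and conditionally on any type.

Define
$$
a_i=\frac{\Gamma_{ii}}{\sigma_i},\qquad C_i=\frac1{\sigma_i^2}\sum_{j\ne i}\varepsilon_i\varepsilon_j\Gamma_{ji}'\Gamma_{ji},\qquad D_i=a_i'a_i+C_i. \tag{4}
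$$
The matrix $a_i$ measures how much robot $i$ needs to act on its own type. The matrix $C_i$ measures what the others' ignorance of that type costs it.

**Assumption 2.** For each $i$, either $C_i(t)\preceq0$ for all $t$, or $\Gamma_{ii}(t)$ has full column rank for all $t$.

The first alternative always holds in a two-player zero-sum game. Both assumptions are in force from now on.

## III. Exact Equilibrium under Bayesian Belief Dynamics

### A. The Parisi Equation

Fix a robot with $d_i\ge1$ and drop its index. For a parameter $\lambda\in\mathbb R^\Theta$, consider on $[0,T]\times\mathbb R^d$ the equation
$$
\begin{gathered}
\partial_t\Phi+\tfrac12\operatorname{tr}(a'a\,\nabla^2\Phi)+\tfrac12\nabla\Phi'D\,\nabla\Phi=0,\\
\Phi(T,\xi,\lambda)=\log\sum_{\theta\in\Theta}e^{\lambda_\theta+\theta\cdot\xi}.
\end{gathered}\tag{5}
$$
Set
$$
m=\nabla\Phi,\quad H=\nabla^2\Phi,\quad p_\theta=\partial_{\lambda_\theta}\Phi,\quad V=\sum_\theta p_\theta(\theta-m)(\theta-m)'.
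$$
The associated diffusion, driven by a process $Z$, is
$$
d\xi_t=D\,m(t,\xi_t)\,dt+a'dZ_t. \tag{6}
$$

**Lemma 1.** Equation (5) has a solution that is $C^1$ in $t$, smooth in $(\xi,\lambda)$, and has the following properties.

1. Every derivative in $(\xi,\lambda)$ of positive order is bounded, and so is $\Phi(t,\cdot)-\Phi(T,\cdot)$.
2. The $p_\theta$ are positive, $\sum_\theta p_\theta=1$, and $\sum_\theta p_\theta\theta=m$. Every $\xi$-derivative of $\log p_\theta$ of positive order is bounded.
3. $\Phi$ is convex in $(\xi,\lambda)$, and $H\succ0$. If (6) starts from $(t,\xi)$ and $Z$ is a Brownian motion, then
$$
H(t,\xi)=V(t,\xi)+\mathbb E\int_t^T (HCH)(s,\xi_s)\,ds. \tag{7}
$$
4. The concave function $\lambda\mapsto\lambda\cdot\mu-\Phi(0,0,\lambda)$ attains its maximum. At a maximizer, $p_\theta(0,0)=\mu_\theta$ for all $\theta$.

*Proof.* *Step 1: existence when $a'a\succ0$.* Let $P_{t,s}$ be convolution in $\xi$ with the centered Gaussian law of covariance $\int_t^sa'a$. The mild form of (5) is
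$$
\Phi(t)=P_{t,T}\Phi(T)+\tfrac12\int_t^TP_{t,s}[\nabla\Phi'D\nabla\Phi](s)\,ds .
$$
Its $\xi$-gradient is a closed equation for $\nabla\Phi$. Since $\|\nabla P_{t,s}f\|_\infty\le c(s-t)^{-1/2}\|f\|_\infty$, contraction solves this equation on a short interval, with any prescribed number of bounded derivatives in $(\xi,\lambda)$.

The maximum principle gives $|\nabla\Phi|\le\max_\Theta|\theta|$. Each further differentiation gives an equation that is linear in the highest derivative, with bounded coefficients and a source made of lower derivatives. The singular Gronwall inequality bounds all derivatives by induction. The solution therefore extends to $[0,T]$. Finally, (5) bounds $\partial_t\Phi$, which completes part 1.

*Step 2: parts 2 and 3 for any solution satisfying part 1.* Let $y=(\xi,\lambda)$ and $\tilde H=\nabla_y^2\Phi$. Let $\tilde C$ and $\tilde D$ be $C$ and $D$ padded with zeros. Define
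$$
\mathcal A=\partial_t+\tfrac12\operatorname{tr}(a'a\nabla^2)+(Dm)\cdot\nabla .
$$
Differentiating (5) gives
$$
\mathcal A\nabla_y\Phi=0,\qquad \mathcal A\tilde H=-\tilde H\tilde D\tilde H. \tag{8}
$$
At time $T$, the quantities $\nabla_y\Phi$ and $\tilde H$ are the mean and covariance of $\tilde\theta=(\theta,\mathbf 1_\theta)$ under the probabilities $p_\theta(T,\xi)\propto e^{\lambda_\theta+\theta\cdot\xi}$. Here $\mathbf 1_\theta$ is a coordinate vector of $\mathbb R^\Theta$.

By (8), $p_\theta(t,\xi)=\mathbb E\,p_\theta(T,\xi_T)$ and $m(t,\xi)=\mathbb E\,m(T,\xi_T)$. This gives the first three claims of part 2. The noise in (6) is additive, so the derivatives of the flow $\xi\mapsto\xi_T$ have deterministic bounds. Also $|\nabla^np_\theta(T,\cdot)|\le c_np_\theta(T,\cdot)$. Differentiating under the expectation gives $|\nabla^np_\theta|\le c\,p_\theta$ at all times, which proves part 2.

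Let $\dot M=\frac12\tilde D\tilde HM$ along (6), with $M_t=I$. By (8), $M'\tilde HM$ is a martingale, so
$$
\tilde H(t,\xi)=\mathbb E[M_T'\tilde H(T,\xi_T)M_T]\succeq0 .
$$
The matrix $M_T$ is invertible and preserves the $\xi$-subspace. On that subspace $\tilde H(T,\cdot)$ is positive definite, because $\Theta$ affinely spans $\mathbb R^d$. Hence $H\succ0$.

The covariance $\tilde V=\sum_\theta p_\theta\tilde\theta\tilde\theta'-\nabla_y\Phi\nabla_y\Phi'$ satisfies $\mathcal A\tilde V=-\tilde H(\tilde D-\tilde C)\tilde H$ and equals $\tilde H$ at time $T$. Thus
$$
\tilde H=\tilde V+\mathbb E\int_t^T\tilde H\tilde C\tilde H\,ds, \tag{9}
$$
whose $\xi$-block is (7).

*Step 3: existence when $C\preceq0$.* Replace $a'a$ by $a'a+\eta I$ and keep $D$ fixed. Then $C$ remains negative semidefinite. Steps 1 and 2 give solutions with bounded gradients and $0\preceq\tilde H\preceq\tilde V$, uniformly in $\eta\in(0,1]$.

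For $n\ge3$, bounds on the derivatives of order less than $n$ imply $|\mathcal A\nabla_y^n\Phi|\le c(1+|\nabla_y^n\Phi|)$. Itô's formula along (6) and Gronwall's inequality then bound $\nabla_y^n\Phi$ uniformly in $\eta$. Equation (5) bounds the time derivatives. By the Arzelà–Ascoli theorem, a subsequence converges as $\eta\to0$ to a solution satisfying part 1. Step 2 applies to this solution.

*Step 4: the multiplier.* By part 1, $|\Phi(0,0,\lambda)-\max_\theta\lambda_\theta|\le c$. The objective in part 4 therefore tends to $-\infty$ as $\max\lambda-\min\lambda\to\infty$. It is unchanged when a constant is added to $\lambda$, because $\sum_\theta p_\theta=1$. So it has a maximizer, where its gradient $\mu-p(0,0)$ vanishes. ∎

Fix such a maximizer $\lambda$ and define
$$
L=\operatorname{Ent}(\mu)+\lambda\cdot\mu-\Phi(0,0,\lambda)+\tfrac12\int_0^T\mathbb E[\theta'D\theta]\,dt. \tag{10}
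$$
For a robot with $d_i=0$, set $p_i=1$ and $L_i=0$.

### B. Equilibrium Action and Cost

Restore the indices. From the public history, define $\xi_i$ and $Z_i$, both starting at zero, by
$$
\begin{gathered}
m_i=\nabla\Phi_i(t,\xi_i),\qquad \bar u_i=F_ix+\sum_k\Gamma_{ik}m_k,\\
dZ_i=\sigma_i^{-1}(dY_i-\bar u_i\,dt),\qquad d\xi_i=D_im_i\,dt+a_i'dZ_i .
\end{gathered}\tag{11}
$$
After integration by parts in $\int a_i'dY_i$, this is a Lipschitz integral equation. It has a unique solution for every continuous path $Y$.

**Theorem 1.** Under Assumptions 1 and 2, the pure strategies
$$
u_i^*=\bar u_i+\Gamma_{ii}\nabla\log p_{i,\theta_i}(t,\xi_i) \tag{12}
$$
and the beliefs $p_i(t,\xi_i)$ form a PBNE of the game (1)–(2). From any time $t$, history and own type, a unilateral deviation to $u_i$ raises robot $i$'s expected remaining cost by exactly
$$
\tfrac12\,\mathbb E\int_t^T|u_i-u_i^*|^2ds, \tag{13}
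$$
where $u_i^*$ is evaluated along the resulting path. The equilibrium cost is
$$
J(u^*)=J^{\rm c}+\sum_i\varepsilon_i\sigma_i^2L_i. \tag{14}
$$

*Proof.* By Lemma 1, (12) has linear growth. For any profile, put
$$
v_j=(u_j-\bar u_j)/\sigma_j,\qquad v_j^*=a_j\nabla\log p_{j,\theta_j},\qquad e_j=\theta_j-m_j .
$$
Then $dZ_j=v_j\,dt+dW_j$.

*Step 1: beliefs.* The map $Y\mapsto Z$ has a nonanticipative inverse of linear growth: first solve for each $\xi_j$, and then solve a linear equation for $x$. Let $\mathbb P^0$ be the law under which the $Z_j$ are independent Brownian motions, independent of the types and seeds. Up to time $t$, the law of play has density
$$
\prod_j\mathcal E_j(t),\qquad \mathcal E_j(t)=\exp\Big(\int_0^tv_j\cdot dZ_j-\tfrac12\int_0^t|v_j|^2ds\Big),
$$
with respect to $\mathbb P^0$. The factor $\mathcal E_j$ depends only on $(\theta_j,\omega_j)$ and the public history. Hence, under every profile, the pairs $(\theta_j,\omega_j)$ are conditionally independent given $\mathcal F_t$.

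By (8) and Itô's formula, $dp_{j,\theta_j}=p_{j,\theta_j}v_j^*\cdot dZ_j$. If robot $j$ uses (12), it follows that
$$
\mathcal E_j(t)=p_{j,\theta_j}(t,\xi_j)/\mu_{j,\theta_j}.
$$
Bayes' rule shows that the posterior of $\theta_j$ is $p_j(t,\xi_j)$, whatever the others do. This proves belief consistency. Lemma 1 also gives
$$
\mathbb E[e_j\mid\mathcal F_t]=0,\qquad \mathbb E[v_j^*\mid\mathcal F_t]=a_j\nabla\sum_\theta p_{j,\theta}=0. \tag{15}
$$
The same argument applies to play started at any history, with the current beliefs as priors.

*Step 2: separation.* Write
$$
u_j-u_j^{\rm c}=\sum_k\Delta_{jk},\qquad \Delta_{jk}=\mathbf 1_{\{j=k\}}\sigma_kv_k-\Gamma_{jk}e_k. \tag{16}
$$
Suppose that every robot other than $i$ uses (12). Given $(\theta_i,\omega_i,\mathcal F_t)$, the vector $\Delta_{ji}$ is known. By Step 1, the vectors $\Delta_{jk}$ with $k\ne i$ are conditionally independent and centered. Thus all cross terms in (3) vanish in expectation.

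For $k\ne i$, the vector $\Delta_{jk}$ is a function of $(t,\theta_k,\xi_k)$, and
$$
d\xi_k=(D_km_k+a_k'v_k^*)\,dt+a_k'dW_k .
$$
This equation does not involve $u_i$. Therefore, up to a term that robot $i$ cannot influence, its remaining cost is $\sigma_i^2\,\mathbb E\int_t^T\ell_i\,ds$, where
$$
\ell_i=\frac1{2\sigma_i^2}\sum_j\varepsilon_i\varepsilon_j|\Delta_{ji}|^2=\tfrac12|v_i|^2-v_i\cdot a_ie_i+\tfrac12e_i'D_ie_i. \tag{17}
$$

*Step 3: verification.* Drop the index $i$ and define
$$
U_\theta(t,\xi)=\lambda_\theta+\theta\cdot\xi-\Phi(t,\xi)-\log p_\theta(t,\xi)+\tfrac12\int_t^T\theta'D\theta\,ds .
$$
The terminal condition in (5) gives $U_\theta(T,\cdot)=0$. Along (11),
$$
d\Phi=am\cdot dZ+\tfrac12m'Dm\,dt,\qquad d\log p_\theta=v^*\cdot dZ-\tfrac12|v^*|^2dt .
$$
Consequently,
$$
dU_\theta=(ae-v^*)\cdot dZ+\tfrac12\big(|v^*|^2-e'De\big)dt .
$$
Substituting $dZ=v\,dt+dW$ yields
$$
\ell\,dt+dU_\theta=\tfrac12|v-v^*|^2dt+(ae-v^*)\cdot dW. \tag{18}
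$$
The last integrand is bounded. Taking expectations proves (13), and hence sequential rationality.

Under $u^*$, identity (18) gives $\mathbb E\int_0^T\ell_i\,dt=\mathbb E\,U_{\theta_i}(0,0)=L_i$. Summing in (3) gives (14). ∎

**Remark 1 (Dimension of the Belief State).** The belief about robot $i$ has $|\Theta_i|-1$ free coordinates. At each time, however, it lies on a fixed surface parametrized by $\xi_i\in\mathbb R^{d_i}$, even after deviations. The equilibrium action is affine in $x$, with the complete-information gain.

**Remark 2 (Frozen Beliefs).** The planning step in [1] treats beliefs as unaffected by actions. A robot that does so here minimizes (17) pointwise and plays $v=ae$. We call this strategy *myopic*. If $C=0$, then
$$
e^{\Phi}=\sum_\theta\exp\Big(\lambda_\theta+\theta\cdot\xi+\tfrac12\int_t^T|a\theta|^2ds\Big),
$$
so that $v^*=ae$. Thus myopic play with correct Bayesian updating is the construction (11)–(12) with $C$ replaced by zero.

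**Corollary 1 (Understatement and Exaggeration).** In the equilibrium of Theorem 1,
$$
\operatorname{Cov}(u_i^*,\theta_i\mid\mathcal F_t)=\Gamma_{ii}H_i,
$$
whereas the myopic strategy at the same belief gives $\Gamma_{ii}V_i$. If all other robots are opponents of $i$, then $0\prec H_i\preceq V_i$. If all are teammates, then $H_i\succeq V_i$. With two types,
$$
u_i^*-\bar u_i=(H_i/V_i)\,\Gamma_{ii}(\theta_i-m_i).
$$

*Proof.* We have $\sum_\theta p_\theta(\nabla\log p_\theta)\theta'=H$. The inequalities follow from (7) and the sign of $C_i$. With two types, every centered function of $\theta$ is a constant vector times $\theta-m$, and the covariance determines that vector. ∎

A deceiver with two targets therefore never reverses its type-dependent action. It only scales that action down. A teammate scales it up, as in the legible motion of [23].

### C. Uniqueness and Team Optimality

We next show that $L$ is the least cost over all ways of releasing information.

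**Definition 2 (Revelation Scenario).** A *scenario* on $[t_0,t_1]$ consists of a filtration $(\mathcal G_t)$ satisfying the usual conditions, a $(\mathcal G_t)$-Brownian motion $Z$ with $Z_{t_0}=0$, and a random variable $\theta$ of law $\mu$. We write $\hat m_t=\mathbb E[\theta\mid\mathcal G_t]$ and $\hat e_t=\theta-\hat m_t$.

**Lemma 2.** Over all scenarios on $[0,T]$,
$$
L=\min\Big\{\mathsf I(\theta;\mathcal G_T)-\mathbb E\Big[\theta\cdot\int_0^Ta'dZ\Big]+\tfrac12\mathbb E\int_0^T\hat e'D\hat e\,dt\Big\}. \tag{19}
$$
The minimum is attained when $Z$ generates the filtration, $\xi$ solves (6) from zero, and $\theta$ has conditional law $p(T,\xi_T)$. In this scenario $(\theta,\xi)$ has its equilibrium law.

*Proof.* Let $\pi_t$ be the posterior of $\theta$, and write $d\langle\hat m,Z\rangle=\chi_t\,dt$. Then
$$
\mathbb E\Big[\theta\cdot\int_0^T a'dZ\Big]=\mathbb E\int_0^T\operatorname{tr}(a\chi)\,dt .
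$$
We also have $\mathbb E\,\hat e'D\hat e=\mathbb E\,\theta'D\theta-\mathbb E\,\hat m'D\hat m$. By (10), the lower bound in (19) is thus equivalent to
$$
\mathbb E\sum_\theta\pi_{T,\theta}\log\pi_{T,\theta}-\mathbb E\int_0^T\big(\operatorname{tr}(a\chi)+\tfrac12\hat m'D\hat m\big)dt\ \ge\ \lambda\cdot\mu-\Phi(0,0). \tag{20}
$$
We prove (20) for every simplex-valued martingale $\pi$ with mean $\mu$. Replacing $\pi$ by $(1-\eta)\pi+\eta\mu$ and letting $\eta\to0$, we may assume that $\hat m$ stays in a compact subset of the interior of $\operatorname{conv}\Theta$.

Let $\Psi(t,m)=\sup_\xi\{m\cdot\xi-\Phi(t,\xi)\}$. By parts 1 and 3 of Lemma 1, $\nabla\Phi(t,\cdot)$ is a diffeomorphism onto that interior. Hence $\Psi$ is $C^{1,2}$ there, with
$$
\nabla_m^2\Psi=H^{-1},\qquad \partial_t\Psi=\tfrac12\operatorname{tr}(aHa')+\tfrac12m'Dm,
$$
where $H$ is evaluated at the maximizing $\xi$.

Apply Itô's formula to $\Psi(t,\hat m_t)$. The jump corrections are nonnegative by convexity, and the continuous quadratic variation of $\hat m$ dominates $\chi\chi'dt$. Moreover,
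$$
\tfrac12\operatorname{tr}(aHa')+\tfrac12\operatorname{tr}(\chi'H^{-1}\chi)\ge\operatorname{tr}(a\chi).
$$
Since $\Psi(0,\cdot)\ge-\Phi(0,0)$, we obtain
$$
\mathbb E\Psi(T,\hat m_T)\ge-\Phi(0,0)+\mathbb E\int_0^T\big(\operatorname{tr}(a\chi)+\tfrac12\hat m'D\hat m\big)dt .
$$
Gibbs' inequality gives $\sum_\theta\pi_{T,\theta}\log\pi_{T,\theta}\ge\lambda\cdot\pi_T+\Psi(T,\hat m_T)$. This proves (20).

In the stated scenario, $\pi_t=p(t,\xi_t)$ and $d\hat m=Ha'dZ$, so every inequality above is an equality. The joint density of $(\theta,Z)$ is $p_\theta(T,\xi_T)/\mu_\theta$, as in Step 1 of the proof of Theorem 1. ∎

**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

1. If $N=2$ and $\varepsilon_1=-\varepsilon_2$, every Bayesian Nash equilibrium agrees with (12) almost surely at almost every time.
2. If all $\varepsilon_i=1$, then (12) minimizes $J$ over all strategy profiles.

*Proof.* For part 1, take $\varepsilon_1=1$ and let $(u_1,u_2)$ be an equilibrium. Then
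$$
J(u_1,u_2^*)\le J(u_1,u_2)\le J(u_1^*,u_2)\le J(u^*)\le J(u_1,u_2^*).
$$
All these values are therefore equal. By (13), $u_i=u_i^*$ almost everywhere for both robots. The null sets do not depend on the profile, because every law of play is equivalent to $\mathbb P^0$.

For part 2, fix any profile. Put
$$
\hat v_k=\mathbb E[v_k\mid\mathcal F_t],\qquad \tilde v_k=v_k-\hat v_k,\qquad \hat e_k=\theta_k-\mathbb E[\theta_k\mid\mathcal F_t].
$$
Subtracting the conditional mean from $u_j-u_j^{\rm c}$ cannot increase its second moment. By (3), (16) and conditional independence,
$$
J-J^{\rm c}\ge\sum_k\sigma_k^2\,\mathbb E\int_0^T\big(\tfrac12|\tilde v_k|^2-\tilde v_k\cdot a_k\hat e_k+\tfrac12\hat e_k'D_k\hat e_k\big)dt. \tag{21}
$$
The innovation $\hat Z_k=W_k+\int\tilde v_k\,dt$ is an $(\mathcal F_t)$-Brownian motion. Since $W_k$ is independent of $\theta_k$,
$$
\mathbb E\Big[\theta_k\cdot\int_0^Ta_k'd\hat Z_k\Big]=\mathbb E\int_0^T\tilde v_k\cdot a_k\hat e_k\,dt .
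$$

Let $\bar{\mathcal E}_k$ be the average of $\mathcal E_k$ over the prior of $(\theta_k,\omega_k)$. It satisfies $d\bar{\mathcal E}_k=\bar{\mathcal E}_k\hat v_k\cdot dZ_k$. The posterior density of $(\theta_k,\omega_k)$ is $\mathcal E_k/\bar{\mathcal E}_k$, whose logarithm is $\int\tilde v_k\cdot dW_k+\frac12\int|\tilde v_k|^2dt$. Taking expectations gives the information identity of [24]:
$$
\tfrac12\mathbb E\int_0^T|\tilde v_k|^2dt=\mathsf I((\theta_k,\omega_k);\mathcal F_T)\ge\mathsf I(\theta_k;\mathcal F_T). \tag{22}
$$
By Lemma 2, the $k$-th term of (21) is at least $\sigma_k^2L_k$. Now apply (14). ∎

### D. Implementation in $K$ Stages

Let $h=T/K$. In the $K$-stage game, the robots observe $Y$ only at the times $kh$ and hold their actions constant in between. The state is
$$
x^{k+1}=x^k+hAx^k+\sum_iB_i\big(Y_i((k+1)h)-Y_i(kh)\big).
$$
The cost $J^K$ is (2) evaluated on this state, with a left Riemann sum in place of the integral. This is a discrete-time LQ game with additive Gaussian noise. Let $u^{*,K}$ be (12), computed from the Euler scheme for (11).

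**Proposition 1.** Fix the data of the game, including the noise levels. There is a constant $c$ such that, for all large $K$, no robot of any type can lower its total expected cost in the $K$-stage game by more than $cK^{-1/2}$ through a unilateral deviation from $u^{*,K}$.

*Proof.* Condition throughout on $\theta_i$. Let robot $i$ use a $K$-stage strategy $u_i$, and let the others use $u_{-i}^{*,K}$. View this as a profile in the continuous game, with law $\mathbb P$. Put $\mathcal R=\mathbb E\int_0^T|u_i-u_i^*|^2dt$, which is finite. The constants below depend on neither $K$ nor $u_i$.

The strategies $u^*$ and $u^{*,K}$ have linear growth uniformly in $K$. Gronwall's inequality gives
$$
\mathbb E\sup_t|Y_t|^2+\sum_j\mathbb E\int_0^T|u_j|^2dt\le c(1+\mathcal R).
$$
Increments of $Y$ within one stage thus have second moment at most $ch(1+\mathcal R)$. By Gronwall's inequality again, the same bound holds for the Euler errors in $x$ and $\xi$. By Lemma 1 and (8), $m$ and $\nabla\log p_\theta$ are Lipschitz in $(t,\xi)$. Hence
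$$
|J^K-J|\le c\sqrt h(1+\mathcal R),\qquad \mathbb E\int_0^T|u_j^{*,K}-u_j^*|^2dt\le ch(1+\mathcal R)\quad\text{for all } j. \tag{23}
$$
Let $\mathbb P'$ be the law under $(u_i,u_{-i}^*)$. Girsanov's formula and (23) give $\operatorname{KL}(\mathbb P\|\mathbb P')\le ch(1+\mathcal R)$.

Expand (3) using (16), and replace $v_k$ by $v_k^*$ for $k\ne i$. This changes the cost by at most $c\sqrt h(1+\mathcal R)$ and makes the $\Delta_{jk}$ with $k\ne i$ bounded. Three kinds of terms remain.

- Terms without a factor $\Delta_{ji}$ are bounded. By Pinsker's inequality, their expectations are within $c\sqrt{h(1+\mathcal R)}$ of their $\mathbb P'$-values, which are the equilibrium values.
- In a cross term $\Delta_{ji}\cdot\Delta_{jk}$, the second factor is centered under $\mathbb P'$ given $(\theta_i,\omega_i,\mathcal F_t)$. By the chain rule for relative entropy and Pinsker's inequality, its conditional mean under $\mathbb P$ has second moment at most $ch(1+\mathcal R)$. By Cauchy–Schwarz, the term contributes at most $c\sqrt h(1+\mathcal R)$ in absolute value.
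- The terms $|\Delta_{ji}|^2$ together contribute their equilibrium value plus $\mathcal R/2$, because (18) holds under every profile.

Therefore
$$
\big|\varepsilon_iJ^K-\varepsilon_iJ(u^*)-\mathcal R/2\big|\le c\sqrt h(1+\mathcal R).
$$
For small $h$, every deviation costs at least $\varepsilon_iJ(u^*)-c\sqrt h$. For $u_i=u_i^{*,K}$, (23) gives $\mathcal R\le ch$, so the cost is at most $\varepsilon_iJ(u^*)+c\sqrt h$. ∎

## IV. Persistence of Deception and Target Protection

### A. Time of Truth Revelation under Small Noise

Fix a robot with $d_i\ge1$ and drop its index. Call it *isotropic* if
$$
\sigma^2a'a=\alpha(t)^2I_d,\qquad \sigma^2D=g(t)I_d
$$
for scalar functions $\alpha\ge0$ and $g$. These functions do not depend on $\sigma$. Isotropy is automatic when the targets are collinear. Put $G(t)=\int_0^tg$.

For a scenario on $[t_0,t_1]$, define the *revelation measure* $\nu$ by
$$
\nu([t_0,t])=\mathbb E|\hat m_t-\mathbb E\theta|^2\quad(t<t_1),\qquad \nu([t_0,t_1])=\operatorname{Var}\theta .
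$$
It records when the variance of the target is resolved. Variance that is never resolved is placed at $t_1$. Define
$$
\kappa=\sup_{R>0}\ \sup_{\text{scenarios on }[-R,R]}\Big\{\mathbb E[\theta\cdot Z_R]-\tfrac14\int r^2\,\nu(dr)\Big\}, \tag{24}
$$
where $Z$ is $d$-dimensional. This constant depends only on the prior.

The next definition is the continuous-time form of the truth-revealing stage of [1].

**Definition 3 (Time of Truth Revelation).** For $\delta\in(0,1)$, let $t^\delta$ be the first time from which $1-p_\theta(s,\xi_s)\le\delta$ holds at all times $s$ up to $T$, where $\theta$ is the true type. Set $t^\delta=\infty$ if there is no such time.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that the robot is isotropic. Suppose that $G$ has a unique minimizer $t_*$ on $[0,T]$, with $0<t_*<T$, $\gamma:=\dot g(t_*)>0$ and $\alpha_*:=\alpha(t_*)>0$. Set
$$
\tau=(\sigma\alpha_*/\gamma)^{2/3}.
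$$
Then $0<\kappa<\infty$. In the equilibrium of Theorem 1, as $\sigma\to0$,
$$
\sigma^2L=\tfrac12G(t_*)\operatorname{Var}\theta-\kappa\,\gamma^{-1/3}(\alpha_*\sigma)^{4/3}+o(\sigma^{4/3}), \tag{25}
$$
$$
\int(t-t_*)^2\,\nu(dt)=\big(\tfrac43\kappa+o(1)\big)\tau^2. \tag{26}
$$
If moreover $\delta\operatorname{diam}\Theta<\operatorname{dist}(\mathbb E\theta,\Theta)$, there is a constant $c$ such that, for every $R>0$,
$$
\limsup_{\sigma\to0}\mathbb P\big(|t^\delta-t_*|>R\tau\big)\le c/R^2. \tag{27}
$$

*Proof.* *Step 1: the constant.* In any scenario, $\nu(dt)\ge\mathbb E\operatorname{tr}(\chi_t'\chi_t)\,dt$. For deterministic scalar functions $f$ and $w$, with $w>0$ almost everywhere, Cauchy–Schwarz gives
$$
\Big|\mathbb E\Big[\theta\cdot\int f\,dZ\Big]\Big|^2\le d\int\frac{f^2}{w}\,dt\int w\,d\nu. \tag{28}
$$
Taking $f=1$ and $w=1+r^2$ shows that
$$
\kappa\le\sup_{y\ge0}\big\{\sqrt{\pi d(\operatorname{Var}\theta+y)}-y/4\big\}<\infty .
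$$
For positivity, let $\theta$ be a step function of the first coordinate of $Z_R/\sqrt{2R}$, chosen to have law $\mu$ and a nondecreasing first coordinate. Then $\mathbb E[\theta\cdot Z_R]=c\sqrt R$ with $c>0$, while the penalty in (24) is at most $R^2\operatorname{Var}\theta/4$. A small $R$ gives $\kappa>0$.

*Step 2: reduction.* Both $L$ and the law of $(\theta,\xi)$ depend on $a$ only through $a'a$. We may thus apply Lemma 2 with $a=(\alpha/\sigma)I_d$. Since $\mathbb E|\hat e_t|^2=\nu((t,T])$ for $t<T$, we have $\int_0^Tg\,\mathbb E|\hat e_t|^2dt=\int G\,d\nu$. Let
$$
\Lambda(G)=\sup_{\text{scenarios on }[0,T]}\Big\{\sigma\,\mathbb E\Big[\theta\cdot\int_0^T\alpha\,dZ\Big]-\tfrac12\int\big(G-G(t_*)\big)d\nu\Big\}. \tag{29}
$$
The information term in (19) lies between $0$ and $\operatorname{Ent}(\mu)$. Therefore
$$
\sigma^2L=\tfrac12G(t_*)\operatorname{Var}\theta-\Lambda(G)+O(\sigma^2),
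$$
and the equilibrium scenario attains (29) up to $O(\sigma^2)$. Since $\sigma^2=o(\tau^2)$, (25) follows once we show that
$$
\Lambda(G)=(\kappa+o(1))\,\gamma\tau^2. \tag{30}
$$

*Step 3: lower bound in (30).* Take a scenario on $[-R,R]$. Transfer it to $[t_*-\tau R,t_*+\tau R]$ by setting $t=t_*+\tau r$ and multiplying $Z$ by $\sqrt\tau$. Extend it to $[0,T]$ with independent Brownian increments, giving no information before this interval and disclosing $\theta$ at its end.

We have $\sigma\alpha_*\sqrt\tau=\gamma\tau^2$. Uniformly for $|r|\le R$,
$$
\alpha(t_*+\tau r)\to\alpha_*,\qquad G(t_*+\tau r)-G(t_*)=\tfrac12\gamma\tau^2r^2+o(\tau^2).
$$
The objective in (29), divided by $\gamma\tau^2$, thus converges to the objective in (24).

*Step 4: upper bound in (30).* Fix $\zeta\in(0,\frac12)$. Since the minimum of $G$ is unique and nondegenerate, for small $\eta>0$ we have
$$
G-G(t_*)\ge\tfrac12(1-\zeta)\gamma\rho^2\ \text{ on }[0,T],\qquad \rho(t):=\min(|t-t_*|,\eta).
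$$
Restrict any scenario to $[t_*-\eta,t_*+\eta]$. The new revelation measure is the image of $\nu$ under projection onto this interval. Its second moment about $t_*$ is therefore $\int\rho^2d\nu$. Rescaling time by $(1-2\zeta)^{-2/3}\tau$ and using (24) gives
$$
\sigma\alpha_*\mathbb E[\theta\cdot(Z_{t_*+\eta}-Z_{t_*-\eta})]-\tfrac14(1-2\zeta)\gamma\int\rho^2d\nu\le(1-2\zeta)^{-1/3}\kappa\gamma\tau^2 .
$$
The remainder $f=\alpha-\alpha_*\mathbf 1_{[t_*-\eta,t_*+\eta]}$ satisfies $|f|\le c\rho$. By (28) with $w=\rho^2$,
$$
\sigma\,\mathbb E\Big[\theta\cdot\int f\,dZ\Big]-\tfrac14\zeta\gamma\int\rho^2d\nu\le c\sigma^2,
$$
where $c$ depends on $\zeta$ and $\eta$ but not on the scenario. Add the two bounds, let $\sigma\to0$, and then let $\zeta\to0$. This proves (30).

*Step 5: width of the window.* For small $\zeta$ of either sign, Steps 3 and 4 apply to $G_\zeta=G+\frac\zeta2(t-t_*)^2$, with $\gamma+\zeta$ in place of $\gamma$. Testing $\Lambda(G_\zeta)$ on the equilibrium scenario gives
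$$
\frac\zeta4\int(t-t_*)^2d\nu\ \ge\ \Lambda(G)-\Lambda(G_\zeta)-O(\sigma^2)=\kappa\gamma\tau^2\big(1-(1+\zeta/\gamma)^{-1/3}\big)+o(\tau^2).
$$
Divide by $\zeta\tau^2$ and let $\sigma\to0$. Letting $\zeta\to0$ from above and from below proves (26).

*Step 6: time of revelation.* Conditionally on $\theta$,
$$
dp_\theta=p_\theta|v^*|^2dt+p_\theta v^*\cdot dW,
$$
so $1-p_\theta$ is a nonnegative supermartingale. Since the targets are distinct,
$$
\mathbb E[1-p_\theta(t,\xi_t)]=\mathbb E\sum_{\vartheta\ne\vartheta'}p_\vartheta p_{\vartheta'}\le c\,\mathbb E|e_t|^2 .
$$
For $t=t_*+R\tau<T$, the maximal inequality and (26) give, for small $\sigma$,
$$
\mathbb P(t^\delta>t)\le c\,\delta^{-1}\nu((t,T])\le c/R^2 .
$$
Now take $t=t_*-R\tau>0$. On the event $t^\delta<t$ we have $|m_t-\theta|\le\delta\operatorname{diam}\Theta$. By the hypothesis on $\delta$, $|m_t-\mathbb E\theta|$ is then bounded below by a positive constant. Chebyshev's inequality and (26) give $\mathbb P(t^\delta<t)\le c\,\nu([0,t])\le c/R^2$. ∎

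**Remark 3 (Origin of the Exponent).** Spreading the revelation over a window of width $\tau$ lets the deceiver use favorable noise in place of control, which gains an amount of order $\sigma\sqrt\tau$. The mistiming costs an amount of order $\tau^2$. The two balance when $\tau$ is of order $\sigma^{2/3}$.

### B. Deceptive Pursuit-Evasion

We consider a zero-sum version of the harbor protection problem of [1]. An evader $e$ and a pursuer $p$ move in the plane according to $dx_j=b_j\,dY_j$, where $b_j>0$ is a publicly known maneuverability. Only the evader knows its harbor $\theta$, which is one of finitely many and at least two. The evader minimizes, and the pursuer maximizes,
$$
J=\tfrac12\mathbb E\Big[\int_0^T(|u_e|^2-|u_p|^2)\,dt+q_e|x_e(T)-\theta|^2-q_p|x_e(T)-x_p(T)|^2\Big],
$$
where $q_e\ge q_p>0$. No term rewards ambiguity.

*1) Equilibrium.* Let $s=T-t$. In the coordinates $(x_e-\theta,\,x_e-x_p)$, the inverse of the Riccati matrix along each spatial axis is
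$$
\begin{pmatrix}q_e^{-1}+b_e^2s&b_e^2s\\ b_e^2s&-q_p^{-1}+(b_e^2-b_p^2)s\end{pmatrix}.
$$
Its determinant is $-\Omega(s)$, where
$$
\Omega(s)=(q_e^{-1}+b_e^2s)(q_p^{-1}+b_p^2s)-q_e^{-1}b_e^2s>0 .
$$
Both assumptions therefore hold for every $T$, and (12) is the unique equilibrium. The coefficients of $\theta$ in the complete-information actions of the evader and the pursuer are, respectively,
$$
\alpha=\frac{b_e(q_p^{-1}+b_p^2s)}{\Omega(s)},\qquad \beta=\frac{b_pb_e^2s}{\Omega(s)} .
$$
The evader is isotropic, with $g=\alpha^2-\beta^2$. For two harbors at $\pm1$ on a line, (5) becomes
$$
\partial_t\Phi+\frac{\alpha^2}{2\sigma_e^2}\Big(\partial_\xi^2\Phi+\Big(1-\frac{\beta^2}{\alpha^2}\Big)(\partial_\xi\Phi)^2\Big)=0,
$$
with a shifted $\log\cosh$ as terminal condition. This is the scalar Parisi equation, except that its order parameter $1-\beta^2/\alpha^2$ may be negative.

*2) Duration of deception.* We have
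$$
\alpha-\beta=\frac{b_e}{\Omega(s)}\big(q_p^{-1}-b_p(b_e-b_p)s\big).
$$
Suppose that $q_pb_p(b_e-b_p)T>1$. Then $g$ changes sign once, from negative to positive and with positive slope, at
$$
t_*=T-\frac1{q_pb_p(b_e-b_p)} .
$$
Theorem 3 applies, with
$$
\tau=\Big(\frac{\sigma_e\,\Omega(T-t_*)}{2b_eb_p(b_e-b_p)}\Big)^{2/3}.
$$
The value of the secret, $J^{\rm c}-J(u^*)$, tends to $\frac12|G(t_*)|\operatorname{Var}\theta>0$ as $\sigma_e\to0$.

If instead $q_pb_p(b_e-b_p)T\le1$, then $G\ge0$, and Lemma 2 gives $\sigma_e^2L\ge-c\sigma_e$. The scenario that discloses $\theta$ at time zero gives $L\le\operatorname{Ent}(\mu)$. The value of the secret is then $O(\sigma_e)$. In particular, the secret keeps a positive value under vanishing noise only if the evader is the more maneuverable robot.

*3) Comparison with frozen beliefs.* Suppose that the evader plays the myopic strategy of Remark 2, while the pursuer updates correctly and plays $\bar u_p$. By (3),
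$$
J^{\rm c}-J=\tfrac12\int_0^T\beta^2\,\mathbb E|\theta-m_t|^2dt .
$$
The evader uses no seed, so (22) gives
$$
\tfrac12\int_0^T\alpha^2\,\mathbb E|\theta-m_t|^2dt=\sigma_e^2\,\mathsf I(\theta;\mathcal F_T)\le\sigma_e^2\operatorname{Ent}(\mu).
$$
Since $\beta/\alpha$ is bounded, $J^{\rm c}-J=O(\sigma_e^2)$. When $q_pb_p(b_e-b_p)T>1$, the myopic evader thus keeps only an $O(\sigma_e^2)$ fraction of the equilibrium value of its secret.

## V. Conclusion and Future Work

For LQ games with private targets, aligned or opposed costs and matched actuation noise, we have reduced the coupling between Bayesian learning and optimal action to one Parisi equation per robot. Under Assumptions 1 and 2 this gives an exact PBNE, which is unique in two-player zero-sum games and globally optimal in teams. Concealment from opponents and exaggeration toward teammates follow from one identity and differ only in the sign of $C_i$. In isotropic games with a nondegenerate interior critical time, small noise spreads the revelation over a window of order $\sigma^{2/3}$.

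Three parts of the model of [1] are not covered. General nonzero-sum costs add terms to (3) that are linear in the other robots' deviations. Private maneuverability makes the Riccati solution depend on the type. Noise that is not matched to the control cost breaks the identity (22) between signaling effort and information. We do not know whether a statistic of the dimension of the target space suffices in any of these cases.
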